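# FASTER EXACT AND APPROXIMATION ALGORITHMS FOR THE SINGLE-ORIGIN REVERSE SHORTEST PATH PROBLEM ON TREES UNDER THE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given an out-tree with $n$ nodes, we must shorten a set of arcs of least total penalty so that every destination comes within a prescribed distance of the root. The problem is NP-hard. Tayyebi and Aman solved the case of uniform lengths by a minimum cost flow computation. We give three deterministic algorithms that allow unequal lengths. For integer lengths at most $q$ and arbitrary penalties, an optimal solution is found in $O(q^2n\log n)$ time. For arbitrary lengths and uniform penalties, an optimal solution is found in $O(n\log^4n)$ time. For arbitrary lengths and penalties, a solution that meets every prescribed distance and costs at most $1+\varepsilon$ times the optimum is found in $O(\Lambda n\varepsilon^{-2}\log^6(n/\varepsilon))$ time, where $\Lambda\le1+\log_2(c_{\max}/c_{\min})$ and $c_{\max},c_{\min}$ are the largest and smallest positive lengths. All bounds count arithmetic operations.

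**Keywords:** Inverse problems, Shortest path problem, Hamming distance, Approximation schemes, Kinetic data structures.

**MSC:** 90C27, 90C35, 68W25.

## 1. INTRODUCTION

Let $T(V,A)$ be a directed out-tree with $n\ge2$ nodes and root $s$. Each arc $e$ has a length $c_e\ge0$ and a penalty $w_e\ge0$. Each destination $v$ has a prescribed value $d_v\ge0$, and we put $d_v=\infty$ at the other nodes. The reverse shortest path problem on trees (TRSP) under the weighted sum-type Hamming distance asks for new lengths $0\le\hat c_e\le c_e$ that bring each node $v$ within distance $d_v$ of $s$. The objective is the total penalty of the modified arcs. A modified arc may as well receive length zero, so the problem is

$$\min_{S\subseteq A}\ w(S)\qquad\text{s.t.}\quad c(P_v\setminus S)\le d_v\quad\forall v\in V,\tag{1}$$

where $P_v$ is the path from $s$ to $v$.

Zhang, Zhang and Qi [18] proved NP-hardness even on a chain. For uniform penalties, Zhang, Guan, He and Wang [16] solved chains and some other special trees. Zhang, Guan, Pardalos and He [17] treated all rooted trees with uniform penalties, by a dynamic program that is exponential in the worst case.

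Tayyebi and Aman [15] solved the case of uniform lengths in $O(n^2\log k+nk\log^2k)$ time, where $k$ is the number of destinations, and in $O(nk)$ time if the penalties are also uniform. They asked for approximation algorithms and for further tractable cases. Their auxiliary network is outerplanar, so the algorithm of Kaplan and Nussbaum [11] solves it in $O(n\log^2n)$ time. Merging convex cost functions in the manner of Booth and Tarjan [5] gives $O(n\log n)$. These methods rely on convexity, which is lost when the lengths differ.

Two other lines of work are relevant. First, (1) is a discrete time–cost tradeoff problem on a series-parallel network, so it has a fully polynomial approximation scheme by Halman, Li and Simchi-Levi [7]. Second, on a chain it is the problem of minimizing the weighted number of tardy jobs. For that problem see Moore [13] for uniform penalties, Lawler and Moore [12] for the basic dynamic program, and [8, 10] for recent improvements. In a tree, however, each branch adds a cost function of its own at the node where it leaves a path. The best bounds we know for trees with unequal lengths come from the direct dynamic program (2) below, and they are quadratic in $n$.

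We obtain the following results.

| Lengths | Penalties | Solution | Direct dynamic program | This paper |
|---|---|---|---|---|
| integers at most $q$ | arbitrary | optimal | $O(qn^2)$ | $O(q^2n\log n)$ |
| arbitrary | uniform | optimal | $O(n^2)$ | $O(n\log^4n)$ |
| arbitrary | arbitrary | factor $1+\varepsilon$ | $\tilde O(n^2/\varepsilon)$, after scaling | $O(\Lambda n\varepsilon^{-2}\log^6(n/\varepsilon))$ |

Here $0<\varepsilon\le1$, and $\Lambda$ is the least number of intervals $[\ell,2\ell)$ that cover the positive lengths. Thus $\Lambda\le1+\log_2(c_{\max}/c_{\min})$. Arithmetic operations, comparisons and the floor function cost one unit of time.

The first row extends the main result of [15] from uniform lengths to small integer lengths; we claim no new bound for $q=1$. The second row removes the assumption on lengths from the second result of [15]. The third row needs neither assumption, and is nearly linear whenever $\Lambda/\varepsilon$ is polylogarithmic. To our knowledge, these are the first subquadratic bounds for the three problems on arbitrary rooted trees.

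Several tools are borrowed. We use heavy paths [14], convolution with convex sequences as applied to knapsack in [3], and the separation of small and large items of [9]. The division of a table into a boundary part and an interior part is familiar from stencil computations [2]. The data structure in Section 3 is kinetic in the sense of [4], and is related in spirit to the Voronoi diagrams on alignment grids of [6].

Section 2 sets up the recursion and treats integer lengths. Section 3 develops the data structure and treats uniform penalties. Section 4 gives the approximation scheme, and Section 5 concludes.

## 2. REVERSE SHORTEST PATH PROBLEM ON TREES WITH INTEGER LENGTHS

We begin with notation for all three algorithms. Delete the subtrees that contain no destination. Put the arcs of zero penalty into the solution, and contract them together with the arcs of zero length. A merged node takes the smallest of its prescribed values. From now on, lengths and penalties are positive and every leaf is a destination.

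Let $T_e$ consist of the arc $e$ and the subtree rooted at its head. Let $D_e$ be the smallest prescribed value in that subtree. Define $f_e(x)$ as the least penalty of a set of arcs of $T_e$ that satisfies the destinations of that subtree when the tail of $e$ is at distance $x$ from $s$. The function $f_e$ is nondecreasing, and it is finite exactly for $x\le D_e$. The optimal value of (1) is the sum of $f_e(0)$ over the arcs leaving $s$.

At each inner node other than $s$ we *mark* one outgoing arc, by a rule that depends on the algorithm. Each unmarked arc $e$ starts a path $Q$ that follows marked arcs down to a leaf, and these paths partition $A$. Number the arcs of $Q$ from the bottom as $e_1,\dots,e_m=e$. Write $c_i,w_i,v_i$ for the length, penalty and head of $e_i$. The unmarked arcs leaving $v_i$ are its *side arcs*, and form the set $E_i$. Put

$$\pi_i(x)=\sum_{e'\in E_i}f_{e'}(x)\quad\text{for }x\le d_{v_i},\qquad \pi_i(x)=\infty\quad\text{for }x>d_{v_i}.$$

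With $f_{e_0}\equiv0$, we have

$$f_{e_i}(x)=\min\{(\pi_i+f_{e_{i-1}})(x)+w_i,\ (\pi_i+f_{e_{i-1}})(x+c_i)\},\tag{2}$$

and hence

$$f_e(x)=\min_{S\subseteq Q}\Big(w(S)+\sum_{i=1}^m\pi_i\big(x+c(\{e_i,\dots,e_m\}\setminus S)\big)\Big).\tag{3}$$

We process the paths from the bottom of the tree upwards. A solution is then recovered from the top down: a minimizer in (3) fixes the distance of every $v_i$, and so fixes the argument $x$ for every side arc.

For the rest of this section the lengths are integers, and the prescribed values are rounded down. Let $L=c(A)$, and let $\rho$ be the number of distinct lengths. Let $h_e$ be the length of a longest directed path that starts with $e$. At each node we mark an arc with the largest $h_e$. The path of an unmarked arc $e$ then has length $h_e$, so

$$\sum_{e\text{ unmarked}}h_e=L.\tag{4}$$

Put $F_e(y)=f_e(D_e-y)$ for integers $y$. This is infinite for $y<0$, finite for $y\ge0$, and zero for $y\ge h_e$.

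Fix a path $Q$. Let $\sigma_1=0$ and $\sigma_i=D_{e_{i-1}}-D_{e_i}\ge0$ for $i\ge2$. For $y\ge0$ put

$$G_i(y)=\sum_{e'\in E_i}F_{e'}(y+D_{e'}-D_{e_i}).$$

Then $G_i$ vanishes for $y\ge b_i$, where $b_i=\max_{e'\in E_i}h_{e'}$, or $b_i=0$ if $E_i$ is empty. By (4), all arrays $G_i$ in the tree can be formed in $O(L)$ time.

Let $F_{e_0}(y)=0$ for $y\ge0$. Recursion (2) becomes $F_{e_i}=O_iF_{e_{i-1}}$, where

$$(O_iF)(y)=\min\{U(y)+w_i,\ U(y-c_i)\},\qquad U(y)=\begin{cases}G_i(y)+F(y+\sigma_i)&y\ge0,\\ \infty&y<0.\end{cases}$$

The shifts $\sigma_i$ may be large, so we cap them. Set $z_0=0$. For $i=1,\dots,m$, replace $\sigma_i$ by $\min\{\sigma_i,z_{i-1}\}$ and then set $z_i=\max\{z_{i-1}-\sigma_i,b_i\}+c_i$. By induction $F_{e_i}$ vanishes for $y\ge z_i$, so the replacements change no $F_{e_i}$. Since $0\le z_i\le z_{i-1}-\sigma_i+b_i+c_i$, we get

$$\sum_i\sigma_i\le\sum_i(b_i+c_i).\tag{5}$$

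For an interval $I$ of indices, define

$$\beta(I)=\sum_{i\in I}(b_i+c_i),\qquad\sigma(I)=\sum_{i\in I}\sigma_i,\qquad\mu(I)=\beta(I)+\sigma(I).$$

Let $O_I$ apply the operators $O_i$, $i\in I$, in increasing order. Taking $F$ to be infinite at negative arguments, let

$$(C_IF)(y)=\min_{S\subseteq I}\big(w(S)+F(y-c(I\setminus S))\big).$$

**Lemma 2.1.** *The value $(O_IF)(y)$ depends only on $F(0),\dots,F(y+\sigma(I))$. If $y\ge\beta(I)$, it equals $(C_IF)(y+\sigma(I))$, with the same minimizing sets.*

*Proof.* Expand $(O_IF)(y)$ as a minimum over the sets $S\subseteq I$ of modified arcs. The term for $S$ is

$$w(S)+F\big(y+\sigma(I)-c(I\setminus S)\big)+\sum_{i\in I}G_i(y_i),\qquad y_i=y+\sum_{j\in I,\,j>i}\sigma_j-\sum_{j\in I\setminus S,\,j\ge i}c_j,$$

and is infinite if some $y_i<0$. This gives the first claim. If $y\ge\beta(I)$, then $y_i\ge b_i\ge0$ for every $i$ and $S$, so all the $G_i(y_i)$ vanish. □

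We use the following result of [1], in the form of [3, Lemma 3.2] with signs reversed. The $(\min,+)$-convolution of an arbitrary sequence with a convex sequence can be computed, together with minimizers, in time linear in the sum of their lengths.

**Lemma 2.2.** *If the arcs of $I$ are sorted by length and then by penalty, the first $M$ values of $C_IF$ can be computed in $O(\rho M+|I|)$ time.*

*Proof.* This is the argument of [3]. We apply the arcs of one length $c$ at a time. Suppose there are $p$ of them, and let $\Omega(j)$ be the sum of their $j$ smallest penalties. They transform $F$ into
$$y\mapsto\min_{0\le j\le p}\big(F(y-jc)+\Omega(p-j)\big).$$
On each residue class modulo $c$, this is a convolution with a convex sequence, of which only the first $\lceil M/c\rceil$ terms matter. So one length costs $O(M+p)$ time. □

> **Algorithm 1: Apply$(I,F)$.**
> **Input:** The values $F(0),\dots,F(M-1)$.
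> **Output:** The values $(O_IF)(y)$ for $0\le y<M-\sigma(I)$.
> 1. If $M\le\sigma(I)$, return the empty array. If $|I|=1$, evaluate $O_I$ directly and return.
> 2. If $M>\mu(I)$, compute the entries with $y\ge\beta(I)$ by Lemmas 2.1 and 2.2.
> 3. Truncate $F$ to its first $\min\{M,\mu(I)\}$ entries. Split $I$ into a lower half $I_1$ and an upper half $I_2$. The remaining entries are Apply$(I_2,$ Apply$(I_1,F))$.

**Theorem 2.3.** *For integer lengths and arbitrary penalties, problem (1) can be solved in $O(n+\rho L\log n)$ time. This is $O(q^2n\log n)$ if all lengths are at most $q$.*

*Proof.* Algorithm 1 is correct by Lemma 2.1. For each path $Q$, call it with $I=\{1,\dots,m\}$, $F\equiv0$ and $M=\mu(I)$. It returns $F_e(y)$ for all $y<\beta(I)$, which suffices because $\beta(I)\ge h_e$.

The arcs are sorted once, and the sorted lists are split as the recursion proceeds. A call costs $O(\rho M+|I|)$ apart from its recursive calls. The array passed to a recursive call has at most $\mu(I')$ entries, where $I'$ is the interval of the caller. Since $\mu$ is additive and $|I|\le\mu(I)$, each of the $O(\log n)$ levels costs $O(\rho\,\mu(\{1,\dots,m\}))$. By (4) and (5), these values of $\mu$ sum to at most $4L$ over all paths.

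To find a minimizer in (3), keep all arrays and convolution minimizers and trace the required entry backwards. An entry computed in line 2 tells us how many arcs of each length to modify, and we take the cheapest ones. An entry computed in line 3 is traced through $I_2$ and then through $I_1$. This takes no longer than the forward computation. Finally, $\rho\le q$ and $L\le qn$ if the lengths are at most $q$. □

## 3. REVERSE SHORTEST PATH PROBLEM ON TREES WITH UNIFORM PENALTIES

For arbitrary lengths we index the table by cost instead of distance. A *profile* is a nondecreasing real sequence $g(0),g(1),\dots$, extended by $g(k)=-\infty$ for $k<0$. Its *cost function* is

$$g^*(x)=|\{k\ge0:g(k)<x\}|.$$

Thus $g^*(x)\le k$ if and only if $x\le g(k)$. We need the following operations, where $[\cdot]$ is the indicator of a condition and $\infty\cdot0=0$.

- **Step$(\gamma)$** replaces $g(k)$ by $\max\{g(k)-\gamma,\,g(k-1)\}$ for all $k$. The new cost is $\min\{g^*(x+\gamma),\,g^*(x)+1\}$.
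- **Run$(\gamma,p)$** performs $p$ consecutive steps with parameter $\gamma$. It counts as one operation.
- **Lower$(c)$** subtracts $c$ from every entry. The new cost is $g^*(x+c)$.
- **Insert$(y,p)$**, where $p$ is a positive integer or $\infty$, inserts $p$ copies of $y$ in sorted position. If $p=\infty$, the larger entries disappear. This adds $p[x>y]$ to the cost.
- **Raise$(k,y)$** replaces $g(j)$ by $\max\{g(j),y\}$ for all $j\ge k$. For $x\le y$ the cost becomes $\min\{g^*(x),k\}$, and elsewhere it is unchanged.

**Proposition 3.1.** *Suppose the initial profile is constant and the sequence of runs is known in advance. The other operations, and queries for $g(k)$ or $g^*(x)$, may arrive online between runs. Let $N\ge2$ bound the total number of steps, operations and queries. Then $r$ operations and queries take $O(r\log^3N)$ time, and the operations can be undone in reverse order within the same bound.*

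*Moreover, suppose that Run$(\gamma,p)$ changed $g$ into $g'$, and that $k\ge0$ is given when we undo it. In $O(\log^3N)$ further time we can find an integer $0\le j\le p$ with*

$$g'(k)=g(k-j)-(p-j)\gamma.\tag{6}$$

The idea is to divide the profile into concave blocks. A step may move every boundary between blocks, so we compute boundaries only on demand and do work only when a block appears or vanishes. Lower is handled by a global offset, and we ignore it below.

### Blocks

Let $\gamma_1,\gamma_2,\dots$ be the parameters of the steps. *Time $t$* means that $t$ steps have been made. For $\theta\le t$ and $j\ge0$, let $J_{\theta,t}(j)$ be minus the sum of $\gamma_{\theta+1},\dots,\gamma_t$ with the $j$ largest omitted. This is $0$ if $j\ge t-\theta$. Put $J_{\theta,t}(j)=-\infty$ for $j<0$. The function $J_{\theta,t}$ is concave, and step $t+1$ transforms it into $J_{\theta,t+1}$.

We partition the nonnegative integers into finitely many intervals, called *blocks*. Each block $B$ has a triple $(\theta,a,y)$, which at time $t$ defines the function

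$$\varphi_B(k)=y+J_{\theta,t}(k-a).$$

We maintain the invariant

$$g=\varphi_B\text{ on }B,\qquad g\ge\varphi_B\text{ at the integers adjacent to }B.\tag{7}$$

Initially there is one block, with triple $(0,0,g(0))$.

In a step with parameter $\gamma$, the *parent* of the index $k$ is $k$ if $g(k)-\gamma>g(k-1)$, and is $k-1$ otherwise. Each index joins the block of its parent. The parent map is nondecreasing, so the blocks remain intervals in the same order. A block that becomes empty *vanishes*.

**Lemma 3.2.** *A step preserves (7).*

*Proof.* Let $B=[l,r]$ and $\varphi=\varphi_B$, and use primes for objects after the step. If $r=\infty$, omit the statements about the right end. Since $g\ge\varphi$ on $[l-1,r+1]$, we have $g'\ge\varphi'$ on $[l,r+1]$, which contains $B'$. For $k\in B'$, the value $g'(k)$ is one of the two terms in the maximum defining $\varphi'(k)$. Hence $g'(k)=\varphi'(k)$. Two cases remain.

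Suppose $l\in B'$. Then $\varphi(l)-\gamma=g(l)-\gamma>g(l-1)\ge\varphi(l-1)$. By concavity, $\varphi(l-1)-\gamma\ge\varphi(l-2)$, and this also holds if these values are $-\infty$. Therefore
$$\varphi'(l-1)=\varphi(l-1)-\gamma\le g(l-1)-\gamma\le g'(l-1).$$

Suppose $r+1\in B'$. Then $\varphi(r+1)-\gamma\le g(r+1)-\gamma\le g(r)=\varphi(r)$. By concavity, $\varphi(r+2)-\gamma\le\varphi(r+1)$. Therefore
$$\varphi'(r+2)=\varphi(r+1)\le g(r+1)\le g'(r+2).\qquad\square$$

We call Insert and Raise *edits*. An edit that changes $g$ replaces a range of entries, possibly empty or infinite, by copies of $y$, and shifts the later entries if necessary. One query for $g^*(y)$ locates the range.

We make the copies of $y$ a new block. Each of the at most two entries adjacent to the range becomes a new singleton block. A new block created at time $t$ receives the triple $(t,\text{its first index},\text{its value})$. It satisfies (7), because its function is $-\infty$ to its left and $g$ is nondecreasing.

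The remaining parts of the old blocks keep their triples, with $a$ shifted along with the block. Because of the two singletons, the entries adjacent to these parts are unchanged, so (7) still holds for them. An edit increases the number of blocks by at most four.

### Snapshots

A *snapshot* of $B$, taken at time $t_0$, records the intervals and triples of $B$ and its at most two neighbours. For each recorded block $X$, take the function equal to $g$ on $X$ and to $-\infty$ elsewhere at time $t_0$. Let $\psi_X$ be the result of applying steps $t_0+1,\dots,t$ to it.

Put $\psi=\max_X\psi_X$. This function also evolves by the step rule, so it defines parents of its own. Where $\psi(k)$ is finite, *label* $k$ with the leftmost $X$ that attains the maximum. The snapshot *predicts* that $B$ consists of the indices labelled $B$.

**Lemma 3.3.** *Labels are inherited from parents under $\psi$, and so are nondecreasing in $k$. Suppose that, since the snapshot was taken, edits have at most shifted the recorded blocks together and have given $B$ no new neighbour. Suppose also that no recorded block vanished before time $t$. Then the prediction at time $t$, shifted accordingly, is correct. This includes the case that $B$ vanishes at time $t$.*

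*Proof.* The labels are nondecreasing at time $t_0$. After a step, the blocks attaining the maximum at $k$ are those that attained it at $k$, at $k-1$, or at either, according as $\psi(k)-\gamma$ is greater than, less than, or equal to $\psi(k-1)$. In the last case the leftmost one is the label of $k-1$, by monotonicity. The first claim follows by induction.

Let $[l,r]$ be the current true union of the recorded blocks. We show by induction that, while none of them has vanished, $\psi=g$ on $[l,r]$ and the labels there are the true blocks.

Assume this holds at some time, and let $X$ be the leftmost recorded block. Then $l$ has label $X$. So either $\psi(l-1)=-\infty$, or $l-1$ also has label $X$. We have $\psi_X\le\varphi_X$ everywhere, since this holds at time $t_0$ and steps preserve inequalities. Hence (7) gives $\psi(l-1)\le g(l-1)$. In the same way, $\psi(r+1)\le g(r+1)$ if $r$ is finite.

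Now consider an index $k$ whose true parent lies in $[l,r]$. If that parent is $k$, then
$$\psi(k)-\gamma=g(k)-\gamma>g(k-1)\ge\psi(k-1).$$
If it is $k-1$, then
$$\psi(k)-\gamma\le g(k)-\gamma\le g(k-1)=\psi(k-1).$$
So $k$ has the same parent and the same new value under $\psi$. This completes the induction.

While no recorded block has vanished, each side of $B$ has a correctly labelled neighbour, unless $B$ starts at $0$ or is infinite on that side. Since the labels are monotone, exactly the indices of $B$ have label $B$. Moreover, $\psi=g$ on $B$ and at its adjacent integers. These values determine which indices have their parent in $B$. Thus the prediction is also correct one step later. □

**Lemma 3.4.** *After preprocessing in $O(\log N)$ time per run, a snapshot yields its prediction for any time in $O(\log^2N)$ time. The first time at which its prediction is empty, if there is one, can be found in $O(\log^3N)$ time.*

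*Proof.* Let $X$ have triple $(\theta,a,y)$, and identify $X$ with its interval at time $t_0$. Then

$$\psi_X(k)=\max\{y+J_{\theta,t_0}(i-a)+J_{t_0,t}(k-i):\ i\in X,\ k-(t-t_0)\le i\le k\}.\tag{8}$$

If the range is empty, the value is $-\infty$. Otherwise the objective is concave in $i$ on $[a,k]$. Select the $k-a$ largest of $\gamma_{\theta+1},\dots,\gamma_t$, or all of them if there are fewer. Let $j$ of the selected steps have index at most $t_0$. Then $i=a+j$ maximizes the objective on $[a,k]$, since it attains the upper bound $y+J_{\theta,t}(k-a)$. The nearest point of the range in (8) is therefore a maximizer of (8).

To compute $j$ and the values of $J$, build a balanced tree whose leaves are the runs, sorted by parameter. For each prefix of the sequence of runs, keep a version of this tree by path copying. In that version, each node stores the number and the sum of the steps of the prefix that lie below it. The data for a time interval are differences of two versions, corrected for the at most two runs that are only partly included. A constant number of descents thus evaluates (8), and hence a label, in $O(\log N)$ time.

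A boundary between labels moves right by at most one position per step. So binary search on labels finds the predicted interval in $O(\log^2N)$ time. An empty prediction stays empty, because labels are inherited. A further binary search on time gives the last claim. □

*Proof of Proposition 3.1.* Keep the blocks in order in a balanced search tree, with lazy offsets for index shifts. Each block stores a snapshot. A priority queue holds the predicted vanishing times. We renew a snapshot whenever one of its recorded blocks is cut or removed, or the neighbours of its block change.

By Lemma 3.3, between edits all predictions are correct up to and including the next time a block vanishes. That time is therefore the minimum key of the queue. To perform a run, we repeatedly advance to the minimum key, as long as it lies within the run. We remove all blocks with that key and renew the snapshots of their surviving neighbours. The intervals needed for these renewals come from the old snapshots, which are still correct at that time. Finally we advance the clock to the end of the run.

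A query descends the search tree and computes one interval at each node, which takes $O(\log^3N)$ time. For $g^*(x)$, we compare $x$ with the values at the ends of these intervals, and finish by binary search inside one block. This search has $O(\log N)$ rounds, since $\varphi_B$ is constant from $a+t-\theta$ onwards.

An edit needs a constant number of queries and renewals, apart from deleting blocks. Only $O(r)$ blocks are ever created, and each deletion causes $O(1)$ renewals. By Lemma 3.4 the total time is $O(r\log^3N)$. Recording every change to memory allows us to undo the operations in the same time.

For (6), find the block $X$ containing $k$ at the end of the run. Then undo the run and compute the interval of $X$ at its start. All ancestors of $k$ during the run lie in $X$. So $g'(k)$ equals the value (8), with $t_0$ and $t$ the start and end of the run. A maximizer $i$ gives $j=k-i$. □

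### The algorithm

Assume now that $w_e=1$ for all $e$. Let $n_e$ be the number of arcs in $T_e$. At each node mark an arc with the largest $n_e$. If $e'\ne e$ is an unmarked arc in $T_e$, then $n_{e'}<n_e/2$. Hence each arc lies in $T_e$ for at most

$$\kappa=1+\lfloor\log_2n\rfloor$$

unmarked arcs $e$.

> **Algorithm 2: One path, uniform penalties.**
> **Input:** A path $Q$ with top arc $e$, and the outputs for its side arcs.
> **Output:** The entries $g_e(0),\dots,g_e(n_e)$ of a profile with $g_e^*=f_e$.
> Start with the constant profile $d_{v_1}$. For $i=1,\dots,m$:
> 1. If $d_{v_i}<\infty$, call Insert$(d_{v_i},\infty)$.
> 2. For each $e'\in E_i$, call Insert$(g_{e'}(k),1)$ for $0\le k<n_{e'}$, and then Insert$(g_{e'}(n_{e'}),\infty)$.
> 3. Call Run$(c_i,1)$.
>
> Read the output by $n_e+1$ queries.

**Theorem 3.5.** *For arbitrary lengths and uniform penalties, problem (1) can be solved in $O(n\log^4n)$ time.*

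*Proof.* The function $f_{e'}$ is at most $n_{e'}$ for $x\le D_{e'}$ and is infinite for larger $x$. So its profile equals $D_{e'}$ from index $n_{e'}$ onwards, and

$$f_{e'}(x)=\sum_{k<n_{e'}}[x>g_{e'}(k)]+\infty\cdot[x>g_{e'}(n_{e'})].$$

Lines 1 and 2 therefore add $\pi_i$ to the cost function, and line 3 completes (2). The runs of a path are known in advance. The number of operations and queries over all paths is $O(n+\sum_{e\text{ unmarked}}n_e)=O(n\log n)$. Proposition 3.1 gives the time bound.

To recover a minimizer in (3), undo the operations. Suppose the tail of $e_i$ is at distance $x$, and let $g$ be the profile just before its step. We modify $e_i$ exactly when $g^*(x)+1\le g^*(x+c_i)$. This takes two more queries per arc. □

## 4. REVERSE SHORTEST PATH PROBLEM ON TREES WITH ARBITRARY DATA

Fix $0<\varepsilon\le1$, and let $\mathrm{OPT}$ be the optimal value of (1). We may assume that the empty set is infeasible.

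We first scale the penalties. By binary search, in $O(n\log n)$ time, find the least penalty $\omega$ such that $\{e:w_e\le\omega\}$ is feasible. Then $\omega\le\mathrm{OPT}\le n\omega$. Put $\eta=\varepsilon\omega/(3n)$ and replace $w_e$ by

$$\big\lceil\min\{w_e,3n\omega\}/\eta\big\rceil.$$

Let $S$ be a $(1+\varepsilon/3)$-approximate solution for the new penalties. Then

$$\sum_{e\in S}\min\{w_e,3n\omega\}\le(1+\varepsilon/3)(\mathrm{OPT}+n\eta)\le(1+\varepsilon)\mathrm{OPT}<3n\omega$$

for the original penalties. So $S$ contains no capped arc and is $(1+\varepsilon)$-approximate. It thus suffices to achieve the factor $1+\varepsilon/3$ when the penalties are positive integers with total $W=O(n^3/\varepsilon)$.

We shall allow arcs of small penalty to be shortened fractionally, which a single run can express. The next lemma restores integrality without increasing any distance.

**Lemma 4.1.** *Let $R$ be a set of arcs on a directed path, each of penalty at most $\tau$, and let $0\le\xi_e\le1$ for $e\in R$. In $O(|R|\log(2|R|))$ time we can find $S\subseteq R$ such that*

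$$w(S)\le\sum_{e\in R}w_e\xi_e+2\Lambda\tau,\qquad c(S\cap R')\ge\sum_{e\in R'}c_e\xi_e$$

*for every initial segment $R'$ of $R$, taken from the top of the path.*

*Proof.* Sort the lengths and divide them greedily into at most $\Lambda$ groups, each contained in an interval $[\ell,2\ell)$. It suffices to treat one group with additive loss $2\tau$.

Scan the group from the top. Whenever two scanned arcs $e,e'$ have fractional values, change these values while keeping $c_e\xi_e+c_{e'}\xi_{e'}$ fixed. Move in a direction that does not increase the penalty, until one value is $0$ or $1$. Integral values are never changed again. At the end, round down the remaining fractional value, if any. The resulting set $S_0$ has penalty at most the original fractional penalty.

Just after an initial segment $R'$ has been processed, $\sum_{e\in R'}c_e\xi_e$ still has its original value, and at most one value in $R'$ is fractional. So $c(S_0\cap R')$ falls short of that original value by less than $2\ell$.

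Add to $S_0$ the first two arcs of the group that it does not contain, or all of them if there are fewer. An initial segment that contains two added arcs gains at least $2\ell$. Every other initial segment now lies entirely in the chosen set. □

Mark the arcs as in Section 3. The *level* of an unmarked arc is one more than the largest level of a side arc of its path, or $1$ if there is none. Levels are at most $\kappa$. Put

$$\delta=\frac{\varepsilon}{20\kappa},\qquad Z=\big(\{0\}\cup\{\lfloor(1+\delta)^i\rfloor:i\ge0\}\big)\cap[0,2W].$$

For each unmarked arc $e$, of level $\nu$, we construct a function $\tilde f_e$ with values in $Z\cup\{\infty\}$. It is given as a sum of $|Z|$ terms $p[x>y]$, and it satisfies

$$f_e\le\tilde f_e\le\exp(4\delta\nu)\,f_e.\tag{9}$$

Note that $\exp(4\delta\kappa)=\exp(\varepsilon/5)\le1+\varepsilon/3$.

Suppose these functions are known for the side arcs of a path $Q$ with top arc $e$. Define $\tilde\pi_i$ as $\pi_i$ was defined, using the functions $\tilde f_{e'}$. Let $\Phi(x)$ be the right-hand side of (3) with $\tilde\pi_i$ in place of $\pi_i$. Call the expression being minimized the *value* of $S$ at $x$. It is an integer or $\infty$, and

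$$f_e\le\Phi\le\exp(4\delta(\nu-1))\,f_e.\tag{10}$$

> **Algorithm 3: One path, at cost scale $K$.**
> **Input:** A path $Q$, the functions $\tilde\pi_i$, and a positive integer $K$.
> **Output:** A profile $g_K$, held in the data structure.
> Put $\tau=\delta K/(2\Lambda)$ and $\Delta=\lceil\delta\tau\rceil$. Let $\Gamma$ be the set of multiples of $\Delta$ in $[0,2K+\Delta]$.
> Start with the constant profile $d_{v_1}$. For $i=1,\dots,m$:
> 1. Add $\tilde\pi_i$ to the cost function by insertions.
> 2. If $w_i\le\tau$ (a *small* arc), call Run$(c_i/w_i,w_i)$.
> 3. If $w_i>\tau$ (a *large* arc), read $y_k=g(k)$ for all $k\in\Gamma$. Call Lower$(c_i)$, and then Raise$(k+w_i,y_k)$ for all $k\in\Gamma$.

The runs are again known in advance. Lines 2 and 3 replace $g^*(x)$, respectively, by

$$\min_{j=0,\dots,w_i}\Big(j+g^*\big(x+(1-j/w_i)c_i\big)\Big),\tag{11}$$

$$\min\big\{g^*(x+c_i),\ w_i+\min\{k\in\Gamma:k\ge g^*(x)\}\big\},\tag{12}$$

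where the minimum of an empty set is $\infty$.

**Lemma 4.2.** *(a) If $\Phi(x)\le K$, then $g_K^*(x)\le(1+\delta)\Phi(x)$.*

*(b) If $g_K^*(x)$ is finite, we can find $S\subseteq Q$ whose value at $x$ is at most $g_K^*(x)+\lfloor\delta K\rfloor$, within the time bound of Algorithm 3.*

*Proof.* (a) Let $S$ attain $\Phi(x)$, and let $x_i$ be the resulting distance of the tail of $e_i$. We claim that after iteration $i$, the cost at $x_i$ is at most $1+\delta$ times the part of the value of $S$ due to $e_1,\dots,e_i$ and $\tilde\pi_1,\dots,\tilde\pi_i$.

Use induction on $i$. Line 1 is exact. If $e_i\notin S$, take $j=0$ in (11) or the first term in (12). If $e_i\in S$ is small, take $j=w_i$. If $e_i\in S$ is large, the cost at $x_i$ before line 3 is an integer at most $(1+\delta)K\le2K$. Rounding it up to $\Gamma$ adds at most $\Delta-1<\delta\tau<\delta w_i$. This proves the claim, and $i=m$ gives (a).

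(b) Undo the operations while following the current distance $x$ down the path. At each arc, let $k$ be the cost at $x$ before we undo that arc.

At a small arc, (6) gives an integer $j$ with $j+g^*(x+(1-j/w_i)c_i)\le k$. Put $\xi_{e_i}=j/w_i$. At a large arc, put $\xi_{e_i}=0$ if $g^*(x+c_i)\le k$. Otherwise put $\xi_{e_i}=1$; then $w_i+g^*(x)\le k$ by (12). In both cases increase $x$ by $(1-\xi_{e_i})c_i$. Undoing line 1 then subtracts $\tilde\pi_i(x)$ from the cost.

Summing these inequalities shows that $\sum_iw_i\xi_{e_i}$, plus the costs $\tilde\pi_i$ at the distances just found, is at most the original $g_K^*(x)$. Apply Lemma 4.1 to the small arcs. The penalty grows by at most $2\Lambda\tau=\delta K$. No node moves farther from the root, so no $\tilde\pi_i$ increases. Since values are integers, the loss is at most $\lfloor\delta K\rfloor$. □

**Theorem 4.3.** *For arbitrary lengths and penalties and $0<\varepsilon\le1$, a feasible solution of (1) with penalty at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $O(\Lambda n\varepsilon^{-2}\log^6(n/\varepsilon))$ time.*

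*Proof.* For each path, run Algorithm 3 with $K=1,2,4,\dots$, up to the first power of two that is at least $2W$. Define

$$\Psi(x)=\min_K\big(g_K^*(x)+\lfloor\delta K\rfloor\big).$$

Lemma 4.2(b) gives $\Phi\le\Psi$. If $\Phi(x)$ is finite, it is at most $2W$ by (10), so there is a least $K\ge\Phi(x)$ in our list. If $\Phi(x)=0$, then $K=1$ and Lemma 4.2(a) gives $\Psi(x)=0$. Otherwise $K\le2\Phi(x)$, and it gives $\Psi(x)\le(1+3\delta)\Phi(x)$.

Let $\tilde f_e(x)$ be $\Psi(x)$ rounded up to $Z$, or $\infty$ if $\Psi(x)=\infty$. Rounding a positive integer up to a number $\lfloor(1+\delta)^i\rfloor$ multiplies it by at most $1+\delta$. Since $(1+\delta)(1+3\delta)\le\exp(4\delta)$, (10) gives (9). It also shows that the rounded value is at most $2W$, so it does belong to $Z$.

For $z\in Z$, we have $\Psi(x)\le z$ if and only if

$$x\le y_z:=\max_Kg_K(z-\lfloor\delta K\rfloor).$$

These numbers are finite, as the term $K=1$ shows. Hence

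$$\tilde f_e(x)=\sum_{z\in Z}(z^+-z)[x>y_z],$$

where $z^+$ is the next element of $Z$, or $\infty$ for the last one. This is the required representation, and it takes $|Z|$ queries for each $K$.

To recover a solution, start with $x=0$ at each arc leaving $s$. On each path choose a scale $K$ attaining $\Psi(x)$, apply Lemma 4.2(b), and recurse on the side arcs at the resulting distances. By induction on the level, the set obtained in $T_e$ satisfies all its destinations and has penalty at most $\Psi(x)\le\tilde f_e(x)$. By (9), the total is within a factor $1+\varepsilon/3$ of the optimum for the scaled penalties, as required.

For the running time, put $\lambda=\log_2(n/\varepsilon)$. There are $O(\lambda)$ scales, and $1/\delta=O(\lambda/\varepsilon)$. Also $|Z|=O(\lambda/\delta)$ and $|\Gamma|=O(\Lambda/\delta^2)$. At one scale, each arc accounts for
$$O(|\Gamma|+|Z|)=O(\Lambda\lambda^2/\varepsilon^2)$$
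operations and queries. The number of steps on a path is at most $W$, and $\Lambda\le n$, so $N$ is polynomial in $n/\varepsilon$. By Proposition 3.1, each operation takes $O(\lambda^3)$ amortized time. The total is $O(\Lambda n\varepsilon^{-2}\lambda^6)$. □

**Remark 4.4.** Lower bounds $\hat c_e\ge l_e$ need no new argument. Subtract $l_e$ from $c_e$ and from $d_v$ for every $v$ with $e\in P_v$. The instance is infeasible if some $d_v$ becomes negative. Otherwise Theorems 2.3, 3.5 and 4.3 apply, with their hypotheses and parameters referring to the lengths $c_e-l_e$.

## 5. CONCLUSION

The single-origin reverse shortest path problem on trees can be solved exactly in nearly linear time when the lengths are bounded integers, and also when the penalties are uniform. For arbitrary data it has an approximation scheme whose running time is nearly linear in $n$, with a further factor logarithmic in the ratio of the lengths. These are worst-case bounds, and we have not tested the algorithms experimentally.

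Three questions remain open here. Can the factor $\Lambda$ be removed from Theorem 4.3? Does Theorem 3.5 extend to bounded integer penalties? Can similar bounds be obtained with several origins, where a single distance no longer describes the state of a subtree?
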